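# One cycle is enough: A dichotomy for tie breaking in min-sum belief propagation

Claude

*Autonomous unpublished manuscript*

*Keywords:* Belief propagation, Tie breaking, Constraint optimization, Complexity dichotomy

## Abstract

Standard guarantees for min-sum belief propagation assume that every variable has a unique best value. Cohen, Rachmut, Lev and Zivan showed that small random unary constraints, the usual way of enforcing this assumption, can fail on a single cycle. We determine exactly which types of constraints allow it to be enforced. We consider finite families of finite-cost tables, of any arity and over any finite domain, that are closed under fixing variables and have no redundant values. Every such family falls into one of two cases.

In the first case, one explicit form of random unary constraint almost surely prevents ties for the best value on every factor graph, at every iteration and in any limit. In the second case, there is a single-cycle problem on which such ties recur forever under every sufficiently small perturbation of the costs. They also occur at all of its fixed points, even after proportional splitting. The families of the first kind are solvable in polynomial time, and those of the second kind are NP-hard. A polynomial-time test on the unary and binary tables distinguishes the cases.

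## 1. Introduction

Min-sum, also known as max-sum or max-product, is the version of belief propagation used for constraint optimization. Nodes exchange vectors of costs, and each variable selects the value with the smallest accumulated cost. The classical guarantees for this selection, global optimality on a single cycle [17] and neighborhood optimality on general graphs [18], concern fixed points at which that value is unique.

Farinelli et al. [4] proposed securing uniqueness by adding small random unary constraints. Cohen et al. [2] showed that this can fail on a single cycle, because two values may accumulate the same table entries in different orders. They asked for other methods of avoiding ties, suggested that ties persist on graphs with more cycles, and left open the effect of damping and splitting.

The question behind these is when the no-ties assumption can be enforced at all. We answer it for finite-cost constraint languages that are closed under fixing variables and have no redundant values. Throughout, a tie means a tie for a variable's best value. A small graph built from the unary and binary tables classifies each language as *balanced* or *frustrated*. Our contributions are as follows:

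1. For every frustrated language, we construct a single-cycle problem on which no sufficiently small perturbation, of any of the tables, prevents recurring ties. Every fixed point of the perturbed problem has a tie, so damping cannot produce a tie-free limit. The fixed-point statement also holds after any given proportional splitting (Theorem 1).
2. For every balanced language, we give a random unary tie breaker that works on all factor graphs, under any schedule and damping chosen independently of the noise. With $d$ values and noise of scale $\delta$, the two best values of a given variable at a given step are within $\tau$ of each other with probability at most $d^2\tau/\delta$. This bound does not depend on the graph, the weights or the step (Theorem 2).
3. We prove that balanced languages are solvable in polynomial time and frustrated languages are NP-hard (Theorem 3).

Thus ties can be broken on every graph if and only if they can be broken on single cycles. Unless P = NP, this happens exactly for the tractable languages. The third result also sharpens the dichotomy of Thapper and Živný [15]: for these languages, hardness is always witnessed by one cycle of binary constraints.

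Section 2 gives background and Section 3 defines the two kinds of language. Sections 4 and 5 treat them in turn, Section 6 combines the results, and Section 7 concludes.

## 2. Background

### 2.1. Constraint optimization and constraint languages

A problem has variables $X_i$ with a common finite domain $D$ of size $d\ge2$. The cost of an assignment $x$ is

$$\sum_i\theta_i(x_i)+\sum_\alpha\theta_\alpha(x_\alpha).$$

In the factor graph, the variable-node $X_i$ holds the unary table $\theta_i$. The function-node $\alpha$ holds $\theta_\alpha$ and is adjacent to the variables in its scope.

A *language* $\Gamma$ is a finite set of tables $f:D^r\to\mathbb Q$, of possibly different arities $r\ge1$. We require it to be closed under permuting arguments and under fixing some, but not all, of them. Fixing an argument corresponds to a variable whose value has already been decided, and every finite set of tables generates a language in this way.

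In a *$\Gamma$-problem*, each $\theta_i$ and $\theta_\alpha$ is a constant plus a nonnegative combination of tables of $\Gamma$, each applied to distinct variables of its scope. In complexity statements, the input is the list of these terms, with rational weights.

### 2.2. Min-sum belief propagation

The messages and beliefs satisfy

$$Q_{i\to\alpha}=\theta_i+\sum_{\beta\ni i,\ \beta\ne\alpha}R_{\beta\to i},\qquad B_i=\theta_i+\sum_{\alpha\ni i}R_{\alpha\to i},\tag{1}$$

$$R_{\alpha\to i}(a)=\min_{x_\alpha:\,x_i=a}\Big[\theta_\alpha(x_\alpha)+\sum_{j\in\alpha,\ j\neq i}Q_{j\to\alpha}(x_j)\Big].\tag{2}$$

Additive constants in messages play no role. *Standard min-sum* starts from $R^0=0$. In round $t$ it computes $Q^t$ and $B^t$ from $R^t$, and then $R^{t+1}$ from $Q^t$. One round corresponds to two iterations in [2].

More generally, a *run* starts from zero messages. At each step, it replaces some messages by convex combinations of their old values and the values given by (1) or (2). The schedule and the damping coefficients are arbitrary, but do not depend on the random tie breaker.

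A *fixed point* is a set of messages satisfying (1) and (2) up to constants. Damping does not change the fixed points. A *proportional splitting* replaces each function-node $\alpha$ by finitely many copies with tables $\lambda_1\theta_\alpha,\dots,\lambda_k\theta_\alpha$, where the $\lambda_j$ are positive and sum to 1 [3,13]. The result is again a $\Gamma$-problem.

### 2.3. Earlier work on ties

On a single cycle, min-sum eventually follows a periodic route of minimal average cost, which may wind around the cycle more than once [5]. Cohen et al. [2] give conditions under which such routes produce equalities. For convex variants of belief propagation, ties at fixed points have been related to frustrated cycles and fractional LP solutions [19], and to graph covers [13]. These results concern individual problems.

The isolation lemma [12] makes the optimal solution unique by perturbing costs, and it underlies smoothed analyses of min-sum for matchings and flows [1]. It does not by itself separate the beliefs during a run, since a perturbation returns to its variable through the cycles and can cancel itself. Theorem 2 is an isolation lemma for the beliefs.

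### 2.4. Complexity of languages

The *basic LP relaxation* (BLP) chooses a distribution for each variable, and a joint distribution with those marginals for each constraint, so as to minimize the expected cost. We use the following result.

**Fact 1** (Kolmogorov, Thapper and Živný [9, Theorem 5]). *Suppose there is a random operation $g:D^2\to D$, always satisfying $g(a,b)=g(b,a)$, such that*

$$\mathbb E\,f\big(g(x_1,y_1),\dots,g(x_r,y_r)\big)\le\tfrac12\big(f(x)+f(y)\big)$$

*for all $f\in\Gamma$ and all $x,y$. Then the BLP value of every $\Gamma$-problem equals its optimal cost.*

Thapper and Živný [15] proved that finite-valued languages without such an operation are NP-hard. Their hardness condition allows gadgets on arbitrary graphs. We do not use their theorem.

Our classifying graph adapts the graph on pairs of values that Kolmogorov and Živný [10] use for languages containing all unary tables; see also [14]. Pairs that minimize a unary function appear in [15]. The difference is that our graph uses only the unary and binary tables themselves, with no auxiliary variables. Section 5 also draws on Topkis's monotonicity of minimizers [16], and on Hirai's description of certain tractable classes by convexity of a Lovász extension along geodesics [6].

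## 3. Preliminaries

**Definition 1.** The *margin* of $X_i$ is the second smallest entry of $B_i$ minus the smallest. There is *assignment equality* at $X_i$ if its margin is zero.

This is the case of assignment equality in [2] that leaves the selected value undetermined. We do not try to exclude equalities between nonminimal values or within individual messages. An *$\varepsilon$-perturbation* of a problem changes every entry of every table by at most $\varepsilon$.

Let $U\subseteq\mathbb R^D$ be the convex cone generated by the unary tables of $\Gamma$ and the constants of both signs. Let $V=U-U$ be its linear span.

**Definition 2.** A value is *redundant* if it is not the unique minimizer of any table in $U$. A language is *reduced* if it has no redundant value.

**Observation 1.** Deleting a redundant value does not change the optimal cost of any $\Gamma$-problem.

Indeed, the cost as a function of one variable belongs to $U$, so the occurrences of a redundant value in an optimal solution can be replaced one at a time. From now on, $\Gamma$ is reduced. In particular, $V$ separates any two values.

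**Definition 3.** An ordered pair $e=(a,b)$ of distinct values is a *switch* if some $u\in U$ has $\arg\min u=\{a,b\}$. Its reverse is $\bar e=(b,a)$. For switches $e=(a,b)$ and $e'=(a',b')$ and a binary $f\in\Gamma$, put

$$\nabla_f(e,e')=f(a,b')+f(b,a')-f(a,a')-f(b,b').$$

The *switch graph* joins $e$ and $e'$, which may coincide, whenever $\nabla_f(e,e')>0$ for some $f$. The language is *frustrated* if some switch is connected to its reverse, and *balanced* otherwise.

The graph is undirected because $\Gamma$ is closed under transposition. Reversing one argument changes the sign of $\nabla_f$, so reversing all switches is an automorphism of the graph.

**Example 1.** Write $[P]$ for 1 if $P$ holds and 0 otherwise. The language generated by $[x\ne y]$ on $\{1,2,3\}$ is frustrated, as the walk $(1,2),(1,3),(2,3),(2,1)$ shows.

**Example 2.** For the language generated by $|x+y|$ on $\{-1,0,1\}$, the cone $U$ consists of the convex tables. The switch graph has the two components $\{(0,1),(0,-1)\}$ and $\{(1,0),(-1,0)\}$, so the language is balanced.

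## 4. Conditions for unavoidable assignment equality

Let $\Gamma$ be frustrated, and take a walk $e_0,e_1,\dots,e_n=\bar e_0$ in the switch graph. Extend it to all integers by $e_{k+n}=\bar e_k$. Replacing $n$ by $3n$ if necessary, assume $n\ge3$.

We build a problem $P_\Gamma$ on a cycle $X_0,\dots,X_{n-1}$, with $X_{k+n}=X_k$. Write $e_k=(a_k,b_k)$. Encode $X_k=a_k$ by $\sigma_k=0$ and $X_k=b_k$ by $\sigma_k=1$, so that $\sigma_{k+n}=1-\sigma_k$.

Between $X_k$ and $X_{k+1}$, place a table witnessing the edge $e_ke_{k+1}$, scaled so that $\nabla=2$. On switch values, it differs from $[\sigma_k\ne\sigma_{k+1}]$ by unary terms. Since $\Gamma$ is reduced, $U$ contains tables with any prescribed difference between two given values. Adding such tables, we make the constraint equal to

$$[\sigma_k\ne\sigma_{k+1}]$$

on switch values. In the same way, we arrange that $\theta_0=\frac32\sigma_0$ and $\theta_1=\dots=\theta_{n-1}=0$ on switch values. Finally, we add to each $\theta_k$ a large multiple of a table in $U$ that vanishes on $\{a_k,b_k\}$ and is positive elsewhere.

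Call the maximum of a table minus its minimum its *spread*. We take the multiple so large that every other value has unary cost at least 3 plus the spreads of the two adjacent tables. A message (2) has spread at most that of $\theta_\alpha$. Hence only switch values can minimize a belief, attain the minimum in (2), or occur in an optimal solution. This remains true after proportional splitting and a sufficiently small perturbation.

**Theorem 1.** *Let $\Gamma$ be a reduced, frustrated language.*

1. *There is $\varepsilon>0$ such that, on every $\varepsilon$-perturbation of $P_\Gamma$, standard min-sum has assignment equality at all of $X_1,\dots,X_{n-1}$ in each of the rounds $2n,3n,4n,\dots$*
2. *For $P_\Gamma$, and for each of its proportional splittings, there is $\varepsilon>0$ such that every fixed point of every $\varepsilon$-perturbation has assignment equality at some variable.*
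3. *Solving $\Gamma$-problems is NP-hard.*

**Proof.** *Part 1.* On switch values, a perturbed binary table equals $J_k[\sigma_k\ne\sigma_{k+1}]$ plus unary terms of size $O(\varepsilon)$, where $J_k=1+O(\varepsilon)$. Move these unary terms to the variable-nodes and shift the messages accordingly. The beliefs are unchanged, and the initial messages become $O(\varepsilon)$.

Represent each vector on $X_k$ by its entry at $\sigma_k=1$ minus its entry at $\sigma_k=0$. Let $h_k$ represent $\theta_k$. Then $h_{k+n}=-h_k$, $h_0=\frac32+O(\varepsilon)$, and $h_1,\dots,h_{n-1}=O(\varepsilon)$. Let $\rho_k^t$ and $\tilde\rho_k^t$ represent the messages reaching $X_k$ from the sides of $X_{k-1}$ and $X_{k+1}$, respectively. Writing $\pi_T$ for projection onto an interval $T$, the updates are

$$\rho^{t+1}_{k+1}=\pi_{[-J_k,J_k]}(\rho^t_k+h_k),\qquad \tilde\rho^{t+1}_{k}=\pi_{[-J_k,J_k]}(\tilde\rho^t_{k+1}+h_{k+1}).$$

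Define $c_0=-\frac12(h_0+\dots+h_{n-1})$ and $c_{k+1}=c_k+h_k$. Then $c_{k+n}=-c_k$, and $c_1,\dots,c_n=\frac34+O(\varepsilon)$. Put

$$y^t_k=\rho^t_k-c_k,\qquad z^t_k=\tilde\rho^t_k+c_{k+1},\qquad T_k=[-J_k-c_{k+1},\,J_k-c_{k+1}].$$

The belief of $X_k$ is represented by $y_k^t+z_k^t$, and

$$y^{t+1}_{k+1}=\pi_{T_k}(y^t_k),\qquad z^{t+1}_k=\pi_{-T_k}(z^t_{k+1}).$$

Since $T_{k+n}=-T_k$, any $2n$ consecutive intervals $T_k$ have the same intersection. It is a symmetric interval $T=[-\kappa,\kappa]$ with $\kappa=\frac14+O(\varepsilon)$. A composition of projections onto intervals with a common point is the projection onto their intersection. So, for $t\ge2n$,

$$y_k^t=\pi_T\big(-c_{k-t}+O(\varepsilon)\big),\qquad z_k^t=\pi_T\big(c_{k+t+1}+O(\varepsilon)\big).$$

If $t=jn$ with $j\ge2$, and $1\le k\le n-1$, these are exactly $-(-1)^j\kappa$ and $(-1)^j\kappa$. Their sum is zero.

*Part 2.* Suppose that at some fixed point every $B_i$ has a unique minimizer $x_i^*$. Call an edge of the cycle *violated* if $\sigma_k\ne\sigma_{k+1}$ under $x^*$. Since $\sigma_n=1-\sigma_0$, some edge is violated. For a vector $M$ on $X_j$, let $\partial M$ be its entry at the other switch value minus its entry at $x_j^*$.

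Let $\alpha$ be a copy, of weight $\lambda_\alpha$, of the constraint between neighbors $X_i$ and $X_j$. Minimizing $\theta_\alpha+Q_{i\to\alpha}+Q_{j\to\alpha}$ over either variable gives the belief of the other, up to a constant. Its only minimizer is therefore $(x_i^*,x_j^*)$, so $R_{\alpha\to j}(x_j^*)$ is attained at $x_i^*$. When $X_j$ changes value, we may either keep $X_i$ or change it too. This gives

$$\partial R_{\alpha\to j}\le\min\{\pm\lambda_\alpha,\ \partial Q_{i\to\alpha}\}+O(\varepsilon),\tag{3}$$

with the minus sign exactly when the edge is violated. Here the constants in $O(\varepsilon)$ may depend on the splitting.

Let $L_j$ be the sum of $\partial R_{\alpha\to j}$ over the copies of the edge $X_{j-1}X_j$. If this edge is violated, then $L_j\le-1+O(\varepsilon)$. Suppose this bound holds for some $1\le j\le n-1$. For each copy $\alpha$ of the next edge, (1) and (3) give

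$$\partial Q_{j\to\alpha}\le L_j+(1-\lambda_\alpha)+O(\varepsilon)\le-\lambda_\alpha+O(\varepsilon).$$

Summing (3) over these copies yields $L_{j+1}\le-1+O(\varepsilon)$. Starting from a violated edge, we obtain $L_n\le-1+O(\varepsilon)$ at $X_n=X_0$. The same argument applies in the opposite direction. Hence $\partial B_0\le\frac32-2+O(\varepsilon)<0$, which contradicts the choice of $x_0^*$.

*Part 3.* Omit the term $\frac32\sigma_0$ and cut the cycle open at $X_0$, giving both ends the penalty on values outside $\{a_0,b_0\}$. The minimal cost of the resulting path is 0 if its ends take different switch values, and 1 if they take the same one. Replace every edge of a graph by a copy of this path. The optimal cost is then the least possible number of uncut edges, which is a reduction from Max-Cut. □

With unrestricted tables, the construction confirms the suggestion of [2] that ties persist on larger graphs.

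**Corollary 1.** *On every simple constraint graph that contains a cycle, there is a nonempty open set of unary and binary cost tables over two values for which standard min-sum has assignment equality infinitely often.*

**Proof.** Put the two-valued tables above on a chordless cycle. Give every other edge the zero table, and every other variable the unary table $(0,1)$. After a small perturbation, the minimum over an outside variable in (2) is always attained at its first value. From round 1 on, the messages entering the cycle are therefore fixed vectors of spread $O(\varepsilon)$, up to constants. They amount to $O(\varepsilon)$ changes of the unary tables and initial messages, which the proof of Part 1 allows. □

## 5. Conditions for avoiding assignment equality

In this section, $\Gamma$ is reduced and balanced. Balance constrains only switches and binary tables, whereas a message can involve all values and many variables. We bridge this gap by constructing a midpoint for every pair of values, and then show that the min-sum updates respect these midpoints.

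Let $\Delta$ be the set of distributions on $D$, and let $\mathbf 1_a$ be the point mass at $a$. For a table $u$ and $\nu\in\Delta$, write $u(\nu)=\sum_c\nu(c)u(c)$.

### 5.1. Ordering the values

**Lemma 1.** *The values can be numbered $1,\dots,d$ so that $V$ contains a strictly increasing table $\ell$, and $\nabla_f(e,e')\ge0$ for every binary $f\in\Gamma$ and all upward switches $e,e'$. Here $(a,b)$ is called upward if $a<b$.*

**Proof.** Reversal fixes no component of the switch graph. Choose a union $O$ of components that contains exactly one of $e,\bar e$ for each switch $e$. For $e,e'\in O$ we have $\nabla_f(e,e')\ge0$, since otherwise $e$ would be adjacent to $\bar e'$. Define

$$\ell_0=\sum_{f\text{ binary}}\ \sum_{(c,c')\in O}\big(f(\cdot,c)-f(\cdot,c')\big)\in V.$$

For $e=(a,b)\in O$, we have $\ell_0(b)-\ell_0(a)=\sum_{f}\sum_{e'\in O}\nabla_f(e,e')$. This is positive unless $e$ has no incident edge.

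Choose an injective $\ell\in V$ close enough to $\ell_0$ to preserve these strict inequalities, and number the values by $\ell$. Every upward switch either lies in $O$ or has no incident edge. In the latter case, every $\nabla_f$ involving it is zero. □

Let $I$ be the cone of tables $h\in V$ with $h(a)\le h(b)$ for every upward switch $(a,b)$. Write $a\preceq b$ if $h(a)\le h(b)$ for all $h\in I$. Since $\ell\in I$, this is a partial order consistent with the numbering. A *chain* is a set of values totally ordered by $\preceq$.

**Lemma 2.**

1. *If $f\in\Gamma$ and $z\preceq z'$ coordinatewise, then $f(\cdot,z)-f(\cdot,z')\in I$.*
2. *Every $f\in\Gamma$ is submodular on every product of chains, that is, $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$ there.*
3. *If $u,v\in U$ have unique minimizers $a$ and $b$, and $u-v\in I$, then $a\preceq b$.*

**Proof.** Let $f$ be binary and $c\preceq c'$. For an upward switch $(a,b)$, Lemma 1 gives $f(a,\cdot)-f(b,\cdot)\in I$. Hence

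$$f(a,c)-f(a,c')\le f(b,c)-f(b,c').\tag{4}$$

This says that $f(\cdot,c)-f(\cdot,c')\in I$, so (4) holds for all $a\preceq b$. All binary restrictions of tables of $\Gamma$ belong to $\Gamma$. Parts 1 and 2 therefore follow by changing one coordinate at a time and summing.

For Part 3, note that the tables of $V$ that agree at three given values form a subspace of codimension 2. Otherwise, the three evaluation functionals on $V$ would be collinear. One would be a convex combination of the other two, and its value would be redundant.

Put $h=u-v$. The cone $U$ has interior points in $V$. By adding the same small generic element of $U$ to $u$ and $v$, we may therefore assume that the segment $u-th$, $0\le t\le1$, misses all these subspaces. This does not change $a$ or $b$.

The segment lies in $U$. At each breakpoint of $t\mapsto\min(u-th)$, the minimizer changes from some $c$ to some $c'$ with $h(c')>h(c)$. These are the only two minimizers at that point, so $(c,c')$ is a switch. It is upward because $h\in I$. Thus $c\preceq c'$, and transitivity gives $a\preceq b$. □

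**Definition 4.** A *square* is a quadruple $(u_{00},u_{10},u_{01},u_{11})\in U^4$ such that $u_{00}+u_{11}\le u_{10}+u_{01}$ pointwise, and

$$u_{00}-u_{10},\quad u_{00}-u_{01},\quad u_{10}-u_{11},\quad u_{01}-u_{11}\ \in\ I.$$

**Lemma 3.** *For all $a,b\in D$ there are $p_{ab},q_{ab}\in\Delta$ such that every square satisfies*

$$u_{00}(p_{ab})+u_{11}(q_{ab})\le u_{10}(a)+u_{01}(b).\tag{5}$$

**Proof.** We first show that

$$\min u_{00}+\min u_{11}\le\min u_{10}+\min u_{01}.\tag{6}$$

By continuity, we may add a small generic element of $U$ to all four tables and assume that $u_{00}$ and $u_{01}$ are injective. Put $u^t=(1-t)u_{00}+tu_{10}$ and $v^t=(1-t)u_{01}+tu_{11}$. For all but finitely many $t\in[0,1]$, these have unique minimizers $a_t$ and $b_t$. Since $u^t-v^t\in I$, Lemma 2 gives $a_t\preceq b_t$. With $h=u_{00}-u_{10}\in I$, we get

$$\frac{d}{dt}\min v^t=(u_{11}-u_{01})(b_t)\le-h(b_t)\le-h(a_t)=\frac d{dt}\min u^t.$$

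Integration proves (6).

By (6), each square satisfies (5) for some pair of distributions. The squares form a convex cone, $\Delta\times\Delta$ is compact and convex, and the difference between the sides of (5) is affine in each argument. The minimax theorem provides one pair that serves all squares. □

### 5.2. Midpoints

Fix the distributions of Lemma 3, and define the polyhedral cone

$$W=\{w\in\mathbb R^D:\ w(p_{ab})+w(q_{ab})\le w(a)+w(b)\text{ for all }a,b\}.$$

Write $\nu'\sqsubseteq\nu$ if $w(\nu')\le w(\nu)$ for every $w\in W$. Call $\nu\in\Delta$ *efficient* if no other $\nu'\in\Delta$ satisfies $\nu'\sqsubseteq\nu$.

**Lemma 4.**

1. *Let $(u_z)$ be tables of $U$ indexed by a finite lattice. Suppose that $u_z-u_{z'}\in I$ for $z\le z'$, and that $z\mapsto u_z(c)$ is submodular for each $c$. Then the pointwise minimum $\min_zu_z$ lies in $W$.*
2. *The cone $W$ contains $U$ and spans $\mathbb R^D$.*
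3. *Point masses are efficient, and every efficient distribution is supported on a chain.*

**Proof.** For Part 1, let the minimum be attained by $z$ at $a$ and by $z'$ at $b$. Apply (5) to the square $(u_{z\wedge z'},u_z,u_{z'},u_{z\vee z'})$.

For Part 2, a one-element lattice gives $U\subseteq W$. Write $\ell=u-v$ with $u,v\in U$. For every real $\kappa$, a two-element lattice gives

$$\min(u,v+\kappa)=u-\max(0,\ell-\kappa)\in W.$$

The tables $\max(0,\ell-\kappa)$ span $\mathbb R^D$ because $\ell$ is injective.

For Part 3, point masses are efficient because $\Gamma$ is reduced. Let $\nu$ be efficient, with $a<b$ in its support, and write $p=p_{ab}$ and $q=q_{ab}$. For small $\varepsilon>0$,

$$\nu+\varepsilon(p+q-\mathbf 1_a-\mathbf 1_b)\sqsubseteq\nu,$$

so $p+q=\mathbf 1_a+\mathbf 1_b$. Given $h\in I$, write $h=u-v$ with $u,v\in U$. Applying (5) to the squares $(u,u,v,v)$ and $(u,v,u,v)$ yields $h(q)\ge\max\{h(a),h(b)\}$. Taking $h=\ell$ forces $q=\mathbf 1_b$. Hence $h(b)\ge h(a)$ for all $h\in I$, that is, $a\preceq b$. □

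The next lemma joins two values by a path of efficient distributions. Its proof adapts the classical construction of geodesics by repeated midpoints.

**Lemma 5.** *For all $a,b\in D$ there is a continuous path $\gamma:[0,1]\to\Delta$ from $\mathbf 1_a$ to $\mathbf 1_b$ such that $w\circ\gamma$ is convex for every $w\in W$. The path consists of finitely many affine pieces, each supported on a single chain.*

**Proof.** Let $w_1,\dots,w_M$ generate $W$. An efficient $\nu$ minimizes $\sum_kw_k(\nu')$ subject to $\nu'\sqsubseteq\nu$. By LP duality, it minimizes over all of $\Delta$ some $w^*=\sum_k\lambda_kw_k$ with every $\lambda_k>0$. Conversely, every minimizer of such a $w^*$ is efficient, because the $w_k$ span $\mathbb R^D$. Thus the efficient distributions form a finite union of faces of $\Delta$, each the set of minimizers of such a $w^*$. By Lemma 4, each of these faces is supported on a chain.

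For $\nu\in\Delta$, let $\Pi(\nu)$ minimize the strictly convex function $\sum_k\exp w_k(\nu')$ over $\{\nu'\in\Delta:\nu'\sqsubseteq\nu\}$. Then $\Pi(\nu)$ is efficient. The feasible polytope is nonempty, has a fixed constraint matrix, and has a right-hand side affine in $\nu$. By Hoffman's bound [7], such a polytope varies continuously in the Hausdorff metric. The minimizer is unique, so $\Pi$ is continuous.

Fix $N\ge2$, and set $\nu^0=\mathbf 1_a$ and $\nu^N=\mathbf 1_b$. Brouwer's theorem on $\Delta^{N-1}$ gives distributions with

$$\nu^j=\Pi\big(\tfrac12(\nu^{j-1}+\nu^{j+1})\big),\qquad 0<j<N.$$

Let $\gamma_N$ interpolate linearly between the points $\gamma_N(j/N)=\nu^j$. Each $w_k\circ\gamma_N$ is convex and bounded independently of $N$. These functions are therefore uniformly Lipschitz on compact subsets of $(0,1)$. Since the $w_k$ span, a subsequence of the $\gamma_N$ converges locally uniformly on $(0,1)$. Call the limit $\gamma$, and give it the same endpoints.

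Each $w_k\circ\gamma$ is convex on $[0,1]$. Each $\gamma(t)$ is efficient, since the efficient set is closed. By convexity, the limit $\gamma(0+)$ exists and satisfies $\gamma(0+)\sqsubseteq\mathbf 1_a$, so it equals $\mathbf 1_a$. The same argument applies at 1. Hence $\gamma$ is continuous.

Consider one of the faces above, with its table $w^*$. The times at which $\gamma$ lies in this face form a sublevel set of the convex function $w^*\circ\gamma$, and hence a closed interval. On this interval $\sum_k\lambda_k\,w_k\circ\gamma$ is constant. Each convex summand is therefore affine there, and so is $\gamma$. Finitely many such intervals cover $[0,1]$. □

For $\xi\in(0,1)$, let $\nu[\xi]$ be the $\xi$-quantile of $\nu$ in the numbering of Lemma 1. Define

$$\hat f(\nu_1,\dots,\nu_r)=\int_0^1f\big(\nu_1[\xi],\dots,\nu_r[\xi]\big)\,d\xi.$$

This function is continuous and piecewise affine.

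If $f\in\Gamma$ and each $\nu_j$ is supported on a chain, then $\hat f$ is the least expectation of $f$ over joint distributions with these marginals. This is Lorentz's rearrangement inequality [11], and it follows from Lemma 2. Among the optimal joint distributions, choose one that maximizes $\mathbb E(\sum_jx_j)^2$. If it gave positive mass to two incomparable tuples, moving mass to their meet and join would contradict this choice. So its support is totally ordered, and it is the quantile coupling.

**Lemma 6.** *If $f\in\Gamma$ and $\gamma_1,\dots,\gamma_r$ are paths as in Lemma 5, then $F(t)=\hat f(\gamma_1(t),\dots,\gamma_r(t))$ is convex.*

**Proof.** Fix a division of each path into its pieces. Suppose first that no two paths change pieces at the same interior time. Fix an interior time $t_0$. After permuting arguments, we may assume that near $t_0$ each $\gamma_j$ with $j\ge2$ is affine and supported on a chain $S_j$. Let $S_1$ be a chain supporting $\gamma_1(t_0)$.

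LP duality for the least-expectation problem gives functions $\varphi_j:S_j\to\mathbb R$ with

$$\sum_j\varphi_j(x_j)\le f(x)\ \text{ on }S_1\times\dots\times S_r,\qquad\sum_j\varphi_j(\gamma_j(t_0))=F(t_0).$$

For every $c\in D$, put

$$w(c)=\min_{z\in S_2\times\dots\times S_r}\Big[f(c,z)-\sum_{j\ge2}\varphi_j(z_j)\Big].$$

Lemmas 2 and 4 give $w\in W$. Hence

$$G(t)=w(\gamma_1(t))+\sum_{j\ge2}\varphi_j(\gamma_j(t))$$

is convex near $t_0$. The definition of $w$ gives $G\le F$ there. Since $w\ge\varphi_1$ on $S_1$, we also have $G(t_0)=F(t_0)$. So the left slope of $F$ at $t_0$ is at most its right slope. As $F$ is piecewise affine, it is convex.

In general, restrict to $[\varepsilon,1-\varepsilon]$ and replace each $\gamma_j(t)$ by $\gamma_j(t+\zeta_j)$, with generic $|\zeta_j|<\varepsilon$. The shifted paths change pieces at different times, so the argument above applies. Let the shifts tend to zero, and then let $\varepsilon$ tend to zero. Convexity is preserved in the limit. □

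**Proposition 1.** *There are distributions $m_{ab}=m_{ba}\in\Delta$ and a table $\omega\in\mathbb R^D$ with the following properties. First, for all $f\in\Gamma$ and all $x,y$,*

$$2\hat f(m_{x_1y_1},\dots,m_{x_ry_r})\le f(x)+f(y).\tag{7}$$

*Second, each pair $a,b$ satisfies either $m_{ab}=\frac12(\mathbf 1_a+\mathbf 1_b)$ or*

$$2\omega(m_{ab})\le\omega(a)+\omega(b)-2d.\tag{8}$$

**Proof.** For $a<b$, choose a path from Lemma 5, and use its reversal from $b$ to $a$. For $a=b$, use the constant path. Let $m_{ab}$ be the point of the path at time $\frac12$. Lemma 6 gives (7).

Each generator of $W$ satisfies $2w_k(m_{ab})\le w_k(a)+w_k(b)$. If $m_{ab}\ne\frac12(\mathbf 1_a+\mathbf 1_b)$, at least one of these inequalities is strict, because the generators span. A sufficiently large multiple $\omega$ of $\sum_kw_k$ therefore satisfies (8). □

We call a pair *plain* if $m_{ab}=\frac12(\mathbf 1_a+\mathbf 1_b)$.

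### 5.3. The tie breaker

**Definition 5.** For $s\in[0,1]$, let $\eta^s(c)=\omega(c)-sc$, where $c\in\{1,\dots,d\}$. In the *tie breaker of scale $\delta>0$*, each variable $X_i$ independently draws $s_i$ uniformly from $[0,1]$ and adds $\delta\eta^{s_i}$ to its unary table.

The table $\omega$ and the numbering depend only on $\Gamma$. For a given problem and sufficiently small $\delta$, every optimal solution of the perturbed problem is optimal for the original one.

We will compare two runs that differ in one variable's random number. Let $m^-_{ab}$ and $m^+_{ab}$ be the distributions of $m_{ab}[\xi]$ for $\xi$ uniform in $(0,\frac12)$ and in $(\frac12,1)$, respectively. Their average is $m_{ab}$. For a plain pair, they are the point masses at $\min(a,b)$ and $\max(a,b)$. Call an ordered pair of unary tables $(u,v)$ *compatible* if

$$u(m^-_{ab})+v(m^+_{ab})\le u(a)+v(b)\qquad\text{for all }a,b.\tag{9}$$

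**Lemma 7.**

1. *Compatible pairs form a convex cone that contains all pairs of constants and all pairs $(u,u)$ with $u\in U$.*
2. *If $s\le s'$, then $(\eta^s,\eta^{s'})$ is compatible. For pairs $a,b$ that are not plain, (9) holds with slack at least 2.*
3. *In a $\Gamma$-problem, if the inputs to two executions of (2) form compatible pairs, so do the outputs.*

**Proof.** Part 1 follows from linearity and (7).

For Part 2, consider the left side of (9) minus the right side. For a plain pair, it is $0$ if $a\le b$, and $(s'-s)(b-a)\le0$ if $a>b$. For any other pair, (8) bounds it by $-2d+2(d-1)=-2$.

For Part 3, let $R$ and $R'$ be computed from $(Q_j)$ and $(Q_j')$. Let $x$ attain $R(a)$, let $y$ attain $R'(b)$, and put $z^\xi_j=m_{x_jy_j}[\xi]$. Using $z^\xi$ as a candidate in (2) gives

$$
\begin{aligned}
R(m^-_{ab})+R'(m^+_{ab})
&\le2\int_0^1\theta_\alpha(z^\xi)\,d\xi+\sum_{j\ne i}\Big[Q_j(m^-_{x_jy_j})+Q'_j(m^+_{x_jy_j})\Big]\\
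&\le\theta_\alpha(x)+\theta_\alpha(y)+\sum_{j\ne i}\big[Q_j(x_j)+Q'_j(y_j)\big]\\
&=R(a)+R'(b).
\end{aligned}
$$

The second inequality applies (7) to each term of $\theta_\alpha$, and (9) to each input. □

**Theorem 2.** *Let $\Gamma$ be a reduced, balanced language. Apply the tie breaker of scale $\delta$ to any $\Gamma$-problem, on any factor graph, and consider any run whose schedule and damping do not depend on the noise. For every variable $X_i$, step $t$ and $\tau\ge0$,*

$$\Pr\big[\text{the margin of }X_i\text{ at step }t\text{ is at most }\tau\big]\le\frac{d^2\tau}{\delta}.$$

*With probability one, there is no assignment equality at any step, and no variable's margin tends to zero. In particular, if the run converges, its limit has no assignment equality.*

**Proof.** We may assume $\tau<\delta$. Fix $s_j$ for all $j\ne i$. Write the belief of $X_i$ at step $t$, as a function of $s=s_i$, in the form

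$$B^s=A^s+\delta\eta^s,$$

where $A^s$ is the original $\theta_i$ plus the incoming messages.

Compare the runs for $s\le s'$. Their initial messages form compatible pairs, and so do their unary tables. By Lemma 7, both updates and damping preserve compatibility. Hence $(A^s,A^{s'})$ is compatible.

Let $a$ minimize $B^s$, and suppose that the pair $a,b$ is not plain. Taking $s'=s$ and using the slack in Lemma 7, we obtain

$$2B^s(a)\le2B^s(m_{ab})\le B^s(a)+B^s(b)-2\delta.$$

So $B^s(b)-B^s(a)\ge2\delta$. A margin of at most $\tau$ therefore requires a plain pair $a<b$ with $|B^s(a)-B^s(b)|\le\tau$.

For such a pair, (9) applied to $(b,a)$ reads

$$A^s(a)+A^{s'}(b)\le A^s(b)+A^{s'}(a).$$

Thus $A^s(a)-A^s(b)$ is nondecreasing in $s$. Moreover, $\delta(\eta^s(a)-\eta^s(b))$ has slope $\delta(b-a)\ge\delta$. The set of $s$ with $|B^s(a)-B^s(b)|\le\tau$ consequently has measure at most $2\tau/\delta$. Summing over at most $d(d-1)/2$ pairs proves the bound.

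Taking $\tau=0$ and a countable union excludes equality at all steps. By Fatou's lemma, the probability that the margin of $X_i$ is at most $\tau$ at all sufficiently late steps is at most $d^2\tau/\delta$. Letting $\tau\to0$ completes the proof. □

The noise that returns to $X_i$ through the cycles thus never cancels its direct effect on a plain pair, while $\omega$ keeps all other pairs from tying for the minimum. The next example shows that independent noise on each value cannot replace this construction.

**Example 3.** Place the constraint $|x+y|$ of Example 2 on the edges of a triangle. As in [4], add independent costs $\eta_i(c)$, uniform in $[0,\delta]$, for every variable and value. For small $\delta$, the optimal solution is $(0,0,0)$. With probability $\frac12$,

$$\sum_i\big(\eta_i(1)+\eta_i(-1)\big)<2\sum_i\eta_i(0).$$

The route that alternates between $1$ and $-1$ and winds twice around the triangle then costs less than twice the optimum.

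At a fixed point, the total cost equals, up to a constant, the sum over the edges $\alpha=(k,k+1)$ of $\theta_\alpha+Q_{k\to\alpha}+Q_{k+1\to\alpha}-B_k$. If there were no ties, the selected assignment would minimize each summand, and no such route could exist. So with probability at least $\frac12$, however small $\delta$ is, every fixed point has assignment equality. With the tie breaker of Definition 5, a run on the same triangle almost surely neither meets a tie nor converges to one.

## 6. The dichotomy

We say that *ties can be broken* in a problem if there are arbitrarily small perturbations of its unary tables under which standard min-sum never has assignment equality.

**Theorem 3.** *For a reduced language $\Gamma$, the following are equivalent:*

1. *$\Gamma$ is balanced.*
2. *Ties can be broken in every $\Gamma$-problem.*
3. *Ties can be broken in every $\Gamma$-problem whose factor graph is a single cycle.*
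4. *The BLP is exact on every $\Gamma$-problem.*
5. *The BLP is exact on every $\Gamma$-problem whose factor graph is a single cycle.*

*If these conditions hold, $\Gamma$-problems are solvable in polynomial time. Otherwise they are NP-hard. The conditions can be tested in time polynomial in the size of the unary and binary tables of $\Gamma$.*

**Proof.** Theorem 2 shows that 1 implies 2, which implies 3. Theorem 1 shows that 3 implies 1.

If $\Gamma$ is balanced, put $g(a,b)=m_{ab}[\xi]$ with $\xi$ uniform in $(0,1)$. By (7), this operation satisfies the hypothesis of Fact 1. Merging several terms into one function-node can only tighten the relaxation, so 4 follows, and 4 implies 5.

If $\Gamma$ is frustrated, every solution of $P_\Gamma$ costs at least 1. Giving each variable the uniform distribution on its two switch values allows every binary constraint to have expected cost zero. The BLP value is then at most $\frac34$, so 5 implies 1.

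Under 4, the optimal cost is computed by a linear program. An optimal solution is found by fixing variables one at a time, which stays within $\Gamma$. Hardness is Part 3 of Theorem 1. Finally, one linear program for each pair of values identifies the switches, and a graph search decides balance. □

The five equivalences are unconditional. They show in particular that the complexity of a language is determined by its unary and binary tables, whatever the arity of the others.

For classifying complexity, our standing assumptions lose nothing. Any finite set of finite-valued tables can be replaced by its core, and closing a core under fixing variables does not change whether it is NP-hard [8; 15, Lemma 3 and Proposition 3]. Observation 1 then removes any redundant values. For the statements about ties, closure and reducedness remain hypotheses.

## 7. Conclusion

For reduced finite-cost languages closed under fixing variables, the single-cycle equalities found by Cohen et al. [2] are a complete test for tie breaking. If a language cannot force them, one random number per variable prevents assignment equality on every graph. If it can, the language is NP-hard, and it contains a problem on which small perturbations, damping and proportional splitting cannot produce a tie-free fixed point. Unless P = NP, the no-ties assumption can therefore be enforced by small unary perturbations throughout such a language exactly when the language is tractable.

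Theorem 2 excludes ties but does not assert that min-sum converges or finds an optimal solution. Our arguments also rely on finite costs, and classifying tie breaking in the presence of hard constraints remains open.
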